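# The Clique Bound on Fleet Size for the Uncapacitated Dial-a-Ride Problem with Fixed Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two users of a dial-a-ride service are incompatible if no vehicle can serve both. The size $\omega$ of a largest set of pairwise incompatible users is a lower bound on the fleet size. This paper studies the worst-case quality of that bound when pick-up and drop-off times are fixed integers, rides last at most $L$, travel times satisfy the triangle inequality, and capacity and route duration are unrestricted. A fleet of $L\omega$ vehicles always suffices, and for fixed $L$ the factor $L$ is best possible as $\omega$ grows. For fixed $\omega\ge2$ and growing $L$, the worst-case fleet size is $(\omega/2+o(1))\log_2L$. The same construction determines, asymptotically in $L$, how many uncapacitated vehicles can be needed to replace a fixed number of vehicles that exchange passengers.

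*Subject classifications:* Transportation: vehicle routing. Mathematics: combinatorics.

## 1 Introduction

The Dial-a-Ride Problem (DARP) asks for vehicle routes that carry each user from an origin to a destination, subject to time windows and a maximum ride time $L$. Users may share a vehicle, but each must be picked up and dropped off by the same one.

In the preprocessing phase of his branch-and-cut algorithm, Cordeau (2003, Section 5.1.3) builds a graph $G'$ whose nodes are the users and whose edges join users that no single vehicle can serve together. He finds a clique of $G'$ and fixes its members to different vehicles. The clique number of $G'$ is thus a lower bound on the fleet size. How many vehicles can be needed when no clique has more than $\omega$ users?

We study this question for *timetabled* instances, defined in Section 3. All service times are fixed integers, travel times satisfy the triangle inequality, and capacity and route duration are unrestricted. For example, if appointments lie on a five-minute grid and rides last at most 30 minutes, then $L=6$. With binding capacities or with windows of positive width, no bound in terms of $\omega$ and $L$ exists (Remark 1).

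Let $F(\omega,L)$ be the largest minimum fleet size among timetabled instances with clique number at most $\omega$. Throughout, $\log$ denotes the logarithm to base 2. We prove that

$$F(\omega,L)\le L\omega,\qquad\text{and}\qquad \lim_{\omega\to\infty}\frac{F(\omega,L)}{\omega}=L\quad\text{for every fixed }L\ge1, \tag{1}$$

$$\lim_{L\to\infty}\frac{F(\omega,L)}{\log L}=\frac{\omega}{2}\quad\text{for every fixed }\omega\ge2. \tag{2}$$

We also show that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $\omega$ and $L$,

$$F(\omega,L)\le(1+\varepsilon)\,\omega\log L+C_\varepsilon\,\omega^{3+\varepsilon}. \tag{3}$$

The lower bounds use only locations on a line segment, with zero service durations. The main difficulty is the upper bound in (2). Assigning separate vehicles to each pair of chains in a chain decomposition gives a coefficient of order $\omega^2$. To reach $\omega/2$, the same vehicles must work for all pairs at once, on a network whose connectivity changes over time.

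Section 2 discusses earlier work and Section 3 sets out the model. Section 4 proves (1), and Section 5 proves (2) and (3). Section 6 treats transfers under arbitrary time windows, and Section 7 concludes.

## 2 Literature Review

When rides cannot be shared and times are fixed, the trips form a partial order. The clique bound is then exact by the theorem of Dilworth (1950). This is the setting of the fleet sizing model of Dantzig and Fulkerson (1954).

With sharing, the problem becomes that of covering required pairs of nodes by paths in an acyclic digraph, introduced by Ntafos and Hakimi (1979). Beerenwinkel et al. (2015) reduced it to graph coloring. They showed that deciding whether two paths suffice is polynomial, whereas three paths give an NP-complete problem. We know of no earlier study of the worst-case gap between the optimum and the clique number.

Our instances for $\omega=2$ are the shift graphs of Erdős and Hajnal (1968), which are triangle-free and have logarithmic chromatic number. The counting argument for larger $\omega$ follows Hansel (1964).

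The constant in (2) comes from a problem of Rényi. Two partitions of a set are *qualitatively independent* if every class of one meets every class of the other. Gargano, Körner and Vaccaro (1993) proved the following result.

> For fixed $c\ge2$, the maximum number of pairwise qualitatively independent partitions of an $h$-element set into $c$ classes is $2^{(2/c+o(1))h}$ as $h\to\infty$.

In routing terms, this solves the case of $c$ locations between which vehicles move freely in one time unit. Alon and Alweiss (2020) developed a related construction over the integers modulo $c$. Our upper bound carries the same rate over to arbitrary timetables, where a vehicle may need a long time to change location and misses appointments while doing so.

Two devices in the proof have precedents elsewhere. Heath and Pemmaraju (1997) classified the edges of a partial order by pairs of chains. Our recursive subdivision of time is in the spirit of the factorization forests of Simon (1990).

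## 3 Formulation

User $i$ has pick-up node $i$ and drop-off node $n+i$, for $i=1,\dots,n$. An instance is *timetabled* if it satisfies three conditions.

- Each of these nodes $v$ must be served at a given integer time $\tau(v)$, and $1\le\tau(n+i)-\tau(i)\le L$ for an integer $L$.
- The travel times $t_{uv}$, which include the service duration at $u$ when $u\neq v$, are non-negative and satisfy the triangle inequality. Moreover, $t_{uu}=0$, and $t_{uv}=0$ implies $t_{vu}=0$.
- Vehicles are identical, their capacity and route duration are unrestricted, and every user can be served alone.

Travel times need not be integer or symmetric.

Write $u\preceq v$ if $\tau(u)+t_{uv}\le\tau(v)$. This relation is reflexive and transitive. Nodes with $u\preceq v\preceq u$ are merged into a single *stop*. The stops form a partial order in which $u\prec v$ implies $\tau(u)<\tau(v)$.

Let $o_i\prec d_i$ be the pick-up and drop-off stops of user $i$. The interval $[\tau(o_i),\tau(d_i)]$ is the *ride* of $i$. Two users are compatible if and only if their stops are pairwise comparable. The following observation is essentially that of Beerenwinkel et al. (2015).

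**Proposition 1.** The minimum fleet size of a timetabled instance is the chromatic number of $G'$.

**Proof.** A vehicle can serve a set of users if and only if their stops form a chain. This holds if and only if the users are pairwise compatible. □

**Remark 1.** Consider $n$ users whose origins are at mutual distance 1 and have window $[1,2]$. All must be dropped off at time 3, at a point at distance 1 from every origin. Here $\omega=1$ and $L=2$, but $n/2$ vehicles are needed. The same happens with $n$ identical unit-load users and vehicles of capacity 2.

The lower bounds use *segment instances*. Their locations are distinct points of a segment of length 1, which also contains the depot, and service durations are zero. Two distinct stops are then incomparable if and only if they have the same time.

In a segment instance, each user determines a pair of times, and the pairs of incompatible users intersect. A clique is therefore either a *star*, whose users all have a stop at one common time, or a *triangle*, whose users involve only three times.

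## 4 Bounds for Large Fleets

### 4.1 Upper bound

**Proposition 2.** For all $\omega$ and $L$, one has $F(\omega,L)\le L\omega$.

**Proof.** Consider the users whose pick-up times lie in one residue class modulo $L$. Write $i\sqsubseteq j$ if

$$d_i\preceq o_j,\qquad\text{or}\qquad o_i=o_j\ \text{ and }\ d_i\preceq d_j.$$

This relation is reflexive and transitive, and related users are compatible.

Conversely, let $i$ and $j$ be compatible, with $\tau(o_i)\le\tau(o_j)$. If these times are equal, then $o_i=o_j$ and the drop-off stops are comparable. Otherwise $\tau(d_i)\le\tau(o_i)+L\le\tau(o_j)$, so that $d_i\preceq o_j$. In both cases the users are related.

Antichains of $\sqsubseteq$ are thus cliques of $G'$. By Dilworth's theorem, each of the $L$ residue classes needs at most $\omega$ vehicles. □

Since Dilworth decompositions can be computed by bipartite matching, this yields in polynomial time a fleet and a clique whose sizes differ by a factor of at most $L$.

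### 4.2 Lower bound

**Proposition 3.** For fixed $L$, one has $\liminf_{\omega\to\infty}F(\omega,L)/\omega\ge L$.

**Proof.** Fix $N>L$ and $0<\varepsilon<1$. Take a segment instance with $k$ locations and times $1,\dots,N$. Put $D=(\ln k)^2$. Independently for each pair of stops whose times differ by between 1 and $L$, create a user with probability $p=D/k$.

As $k\to\infty$, the following properties hold with probability tending to 1.

(a) Each stop is joined by between $(1-\varepsilon)D$ and $(1+\varepsilon)D$ users to the stops of each other time within distance $L$.

(b) Any sets $X$ and $Y$ of stops at two different times are joined by at most $p|X||Y|+\varepsilon kD$ users.

(c) Any choice of one stop per time contains both stops of at most $N$ users.

Indeed, Chernoff and union bounds show that (a) and (b) fail with probability at most $2kN^2e^{-\varepsilon^2D/3}$ and $N^24^ke^{-\varepsilon^2kD/3}$, respectively. Property (c) fails with probability at most $k^N2^{N^2}p^{N+1}$. Fix an instance with all three properties.

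In a star, users that share their stop at the common time must conflict at their other time, which is therefore the same for all of them. By (a), a star has at most $(1+\varepsilon)kD$ users.

Now consider a triangle on times $s,t,u$. Users with different pairs of times must have different stops at the time they share. Let $x$ be the fraction of stops at time $s$ used by the $\{s,t\}$-users. Define $y$ likewise for time $t$ and the $\{t,u\}$-users, and $z$ for time $u$ and the $\{s,u\}$-users. By (b), the triangle has at most

$$\big(x(1-y)+y(1-z)+z(1-x)+3\varepsilon\big)kD\le(1+3\varepsilon)kD$$

users, because the first three terms sum to $1-xyz-(1-x)(1-y)(1-z)$.

By (a) there are at least $(N-L)L(1-\varepsilon)kD$ users, and by (c) a vehicle serves at most $N$ of them. Given a large $\omega$, choose the largest $k$ with $(1+3\varepsilon)kD\le\omega$. The ratio of the two sides tends to 1, so

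$$\liminf_{\omega\to\infty}\frac{F(\omega,L)}{\omega}\ge L\Big(1-\frac LN\Big)\frac{1-\varepsilon}{1+3\varepsilon}.$$

Letting $N\to\infty$ and $\varepsilon\to0$ completes the proof. □

Propositions 2 and 3 establish (1).

## 5 Bounds for Long Rides

### 5.1 Lower bound

**Proposition 4.** Let $\omega\ge2$, $N=L+1$ and $\theta=\lceil2\omega\ln(\omega N)\rceil+2$. Then $F(\omega,L)\ge\frac\omega2\log(N/\theta)$.

**Proof.** Take a segment instance with times $1,\dots,N$ and locations indexed by $\mathbb Z_\omega$. Give each pair $s<t$ a label $\gamma(s,t)\in\mathbb Z_\omega$. Create one user from location $\gamma(s,t)$ at time $s$ to location $\gamma(s,t)+1$ at time $t$.

There is only one user per pair of times. The users of a star thus have distinct stops at the common time, and number at most $\omega$. A triangle has at most three users.

First let $\omega\ge3$, so that the clique number is at most $\omega$. Choose the labels so that every label occurs within every set of $\theta$ times. This is possible because, for uniformly random labels, the probability of failure is at most $\omega N^\theta e^{-\theta(\theta-1)/(2\omega)}<1$.

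Suppose that $m$ vehicles suffice, and let $V(a,s)$ be the set of those visiting location $a$ at time $s$. For fixed $s$ these sets are disjoint. Color each vehicle red or blue at random. Call $s$ *$a$-split* if $V(a,s)$ is entirely red and $V(a+1,s)$ entirely blue.

If $s<t$ are both $a$-split, then $\gamma(s,t)\ne a$, since otherwise the vehicle of that user would have both colors. Hence fewer than $\theta$ times are $a$-split. Taking expectations, summing over $a$ and using convexity gives

$$\omega\theta\ \ge\ \sum_{s}\sum_{a}2^{-|V(a,s)|-|V(a+1,s)|}\ \ge\ N\omega\,2^{-2m/\omega},$$

which is the required bound.

For $\omega=2$, give every pair the label 0. Users with the same pick-up time are compatible, so there is no clique of size three. At most one time is 0-split, and the same argument gives $N2^{-m}\le1$. □

**Example.** With two locations and one user from the first to the second for every pair of times, the clique bound is 2. Yet at least $\log(L+1)$ vehicles are needed.

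**Remark 2.** The exponent $3+\varepsilon$ in (3) cannot be replaced by one below 2. Let $\omega\ge3$ and $L>6\omega^2\ln\omega$, and choose both locations of each user in the above instance independently and uniformly. The clique number is still at most $\omega$. A fixed route serves on average $\mu=\binom N2/\omega^2$ users. Since $\omega^Ne^{-\mu/3}<1$, there is an instance in which every route serves fewer than $2\mu$ users. Thus $F(\omega,L)>\omega^2/2$.

### 5.2 Tracks and ladders

We now turn to the upper bound. Fix a partition of the stops into $w\ge2$ possibly empty chains $C_1,\dots,C_w$, called *tracks*. User $i$ has *type* $(a,b)$ if $o_i\in C_a$ and $d_i\in C_b$. One vehicle per track serves all users with $a=b$, so we consider only $a\ne b$.

For a given type, define a chain $x_1\prec y_1\prec x_2\prec y_2\prec\cdots$ as follows, for as long as its elements exist. The stop $x_1$ is the first of $C_a$. The stop $y_s$ is the first of $C_b$ above $x_s$, and $x_{s+1}$ is the first of $C_a$ above $y_s$. For a user $i$ of this type, put

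$$\alpha_i=\max\{s: x_s\preceq o_i\},\qquad\beta_i=\max\{s:y_s\preceq d_i\}.$$

Since $o_i\prec d_i$, we have $\beta_i\ge\alpha_i$. For users $i$ and $j$ of this type, the definitions give three implications:

- if $\alpha_j<\beta_i$, then $o_j\prec x_{\alpha_j+1}\prec y_{\alpha_j+1}\preceq d_i$;
- if $\alpha_j\ge\beta_i+2$, then $d_i\prec y_{\beta_i+1}\prec x_{\beta_i+2}\preceq o_j$;
- if $\alpha_j=\beta_i$, then $d_i\not\preceq o_j$, since otherwise $x_{\alpha_j+1}\preceq o_j$.

The two pick-up stops lie on one track, as do the two drop-off stops. Therefore

$$i\text{ and }j\text{ are compatible unless }\ \alpha_j-\beta_i\in\{0,1\}\ \text{ or }\ \alpha_i-\beta_j\in\{0,1\}. \tag{4}$$

Call user $i$ *tight* if $\beta_i=\alpha_i$, and *loose* if $\beta_i\ge\alpha_i+2$. For tight users of the same type and with the same value of $\alpha$, write $i\lhd j$ if $o_j\not\preceq d_i$.

If $i\lhd j$, then $o_i\prec o_j$ and $d_i\prec d_j$, since either reverse relation would give $o_j\preceq d_i$. It follows that $\lhd$ is a strict partial order. By the third implication above, two such users are incompatible exactly when they are related. A chain of $\lhd$ is called a *ladder*. Let $\kappa\ge1$ be an upper bound on the number of users in a ladder.

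**Proposition 5.** The users of one type that are not loose can be served by $2\kappa+3$ vehicles.

**Proof.** The tight users with a given $\alpha$ split into $\kappa$ antichains of $\lhd$, according to the length of the longest ladder ending at each user. By (4), tight users whose values of $\alpha$ differ by at least 2 are compatible. Hence $\kappa$ vehicles suffice for each parity of $\alpha$.

Again by (4), users with $\beta_i=\alpha_i+1$ are compatible whenever their values of $\alpha$ agree modulo 3. □

Put $\Lambda(K)=2\lceil\log(K+3)\rceil+4$.

**Proposition 6.** Let $T$ be a set of real numbers. The loose users of one type whose rides contain at least one and at most $K$ points of $T$ can be served by $\Lambda(K)$ vehicles.

**Proof.** Let $\xi_s=\tau(x_s)$, with $\xi_s=\infty$ if $x_s$ does not exist. Mark index $s$ if $[\xi_s,\xi_{s+1})$ meets $T$.

The ride of $i$ lies in $[\xi_{\alpha_i},\xi_{\beta_i+2})$ and contains $[\xi_{\alpha_i+1},\xi_{\beta_i}]$. Hence $S_i=\{\alpha_i,\dots,\beta_i+1\}$ contains between 1 and $K+3$ marked indices.

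Number the marked indices $1,2,\dots$ in increasing order, and put $\lambda=\lceil\log(K+3)\rceil$. The numbers occurring in $S_i$ form an interval of at most $2^\lambda$ integers. Let $v_i$ be the largest $v\le\lambda$ for which this interval contains a multiple of $2^v$. That multiple is unique. Denote it by $g_i$, and let $s_i\in S_i$ be the marked index with number $g_i$.

Label user $i$ with the value $v_i$, the parity of $g_i/2^{v_i}$, and the truth value of $\alpha_i\ge s_i-1$. The parity is odd when $v_i<\lambda$, so there are at most $2\lambda+4$ labels. We show that users $i$ and $j$ with the same label are compatible.

If $g_i<g_j$, the number $g_i+2^{v_i}$ lies strictly between them and occurs in neither $S_i$ nor $S_j$. Thus $S_i$ lies entirely before $S_j$, so $\alpha_j\ge\beta_i+2$ and (4) applies.

If $g_i=g_j$, put $s=s_i=s_j$. When $\alpha_i,\alpha_j\ge s-1$, looseness gives $\beta_i,\beta_j\ge s+1$, while $\alpha_i,\alpha_j\le s$. When $\alpha_i,\alpha_j\le s-2$, we have $\beta_i,\beta_j\ge s-1$. In both cases the two differences in (4) are negative. □

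Taking $T=\mathbb Z$ already gives a fleet of size $O(w^2(\kappa+\log L))$. The next two subsections reduce the coefficient of $\log L$.

### 5.3 Subdivision of time

Fix integers $M\ge2$, $q\ge4$ and $r\ge1$ with $M^r\ge L$.

For an interval $I$ of integers, let $H(I)$ be the following digraph on the tracks. It has an arc from $a$ to $b\ne a$ if some stops $u\in C_a$ and $v\in C_b$, with times in $I$, satisfy $u\prec v$. A *cell* is a pair $(A,I)$ in which $A$ is a strong component of $H(I)$ with at least two tracks.

A loose user $i$ satisfies $o_i\prec y_{\alpha_i+1}\prec x_{\alpha_i+2}\prec d_i$. If the endpoints of its ride lie in $I$, its two tracks are therefore joined in both directions in $H(I)$. We say that the user *belongs* to the cell $(A,I)$ containing these tracks.

Cut the integers into consecutive blocks of $L$ integers. The cells on these blocks form the first *generation*. A ride that is not within one block contains exactly one of the half-integers separating the blocks. By Proposition 6, the loose users with such rides need at most $\Lambda(1)=8$ vehicles per type.

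To subdivide a cell $(A,I)$, scan $I$ from left to right and cut off successive *periods*. Each period is the shortest initial part $J$ of what remains such that

$$|J|\ge|I|/M\qquad\text{and}\qquad A\text{ is a strong component of }H(J).$$

Stop when no such part exists. There are at most $M$ periods. The last integer of each period is a *tick* of the cell.

Deleting the ticks splits $I$ into intervals called *gaps*. The *children* of the cell are the cells $(A',J)$ in which $J$ is a gap and $A'\subseteq A$. They belong to the next generation. Since $H(J)$ is a subgraph of $H(I)$, every strong component of $H(J)$ that meets $A$ is contained in $A$.

No gap qualifies as a period, so each child satisfies $|J|<|I|/M$ or $A'\subsetneq A$. Along a line of descent, the first event occurs fewer than $r$ times and the second at most $w-2$ times. There are thus at most $r+w$ generations. By induction, two cells of one generation have disjoint sets of tracks or disjoint intervals.

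Assign each remaining loose user to the cell of the latest generation to which it belongs. Its ride contains a tick of that cell, since otherwise it would belong to a child. Call the user *near* if its ride contains at most $qw$ ticks of the cell, and *far* otherwise.

**Proposition 7.** The near users of one generation can be served by $w^2\Lambda(qw)$ vehicles.

**Proof.** Fix a type $(a,b)$. The cells of the generation that contain both tracks have disjoint intervals. Apply Proposition 6, with $K=qw$, to the set of all their ticks. □

### 5.4 Platoons

An *arrangement* of $ch$ vehicles on $c$ tracks is a map that sends $h$ vehicles to each track. Two arrangements $f$ and $f'$ are *independent* if, for all distinct tracks $a$ and $b$, some vehicle $e$ has $f(e)=a$ and $f'(e)=b$. A pair $(h,Z)$ of positive integers is *admissible* if $Z$ pairwise independent arrangements exist for every $c$ with $2\le c\le w$.

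**Proposition 8.** If $(h,Z)$ is admissible and $Z^{q-2}\ge11qM$, the far users of one generation can be served by $qwh$ vehicles.

**Proof.** Form $q$ *platoons* of $wh$ vehicles, indexed modulo $q$. Initially, each platoon has $h$ vehicles on every track. A vehicle on a track visits all its stops.

Vehicles will change tracks only inside cells of the generation, and only between tracks of the cell. At the end of a cell, each of its tracks will again hold $h$ vehicles of each platoon. Since cells that share a track have disjoint intervals, it suffices to consider one cell $(A,I)$.

Group its periods, $w$ at a time, into *rounds* $1,\dots,R-1$. Let round $R$ be the rest of $I$. Then $R\le M/w+1\le M$, and each round contains at most $w$ ticks.

During a period $J$, a vehicle may stay on its track or use one arc of $H(J)$ within $A$. To use an arc given by $u\prec v$, it follows its track up to $u$, travels to $v$, and follows the new track from there. Its stops still form a chain. As $A$ is strongly connected in $H(J)$, the set of tracks that the vehicle can reach grows in every period until it equals $A$. A platoon can therefore pass from any arrangement on $A$ to any other within a round $s<R$.

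For each platoon, fix $Z$ pairwise independent arrangements of its $|A|h$ vehicles in the cell, numbered $1,\dots,Z$. By renaming vehicles, we may take the initial arrangement to be any member of this family.

Choose $z_{1-q},\dots,z_{R-1}$ independently and uniformly from $\{1,\dots,Z\}$. For $s\le0$, platoon $s\bmod q$ starts in arrangement $z_s$. In round $s<R$, platoon $s\bmod q$ moves to arrangement $z_s$, and all other vehicles stay on their tracks. Nobody changes track in round $R$. Thus, throughout round $s$, each platoon other than $s\bmod q$ holds an arrangement $z_{s'}$ with $s-q<s'<s$.

For rounds $s$ and $t\ge s+q$, let $E_{st}$ be the event that every platoon other than $s\bmod q$ and $t\bmod q$ holds the same arrangement in both rounds. This event equates at least $q-2$ disjoint pairs of variables, so its probability is at most $Z^{-(q-2)}$.

Another such event shares a variable with $E_{st}$ only if one of its indices is within distance less than $q$ of $s$ or $t$. There are at most $4qM$ events of this kind, including $E_{st}$. The local lemma (Erdős and Lovász, 1975) states, in its usual symmetric form, that events of probability at most $p$, each independent of the collection of all but at most $\Delta$ others, can all be avoided if $ep(\Delta+1)\le1$. Since $4e<11$, we can choose the $z_s$ so that no $E_{st}$ occurs.

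Now let $i$ be a far user of type $(a,b)$ assigned to the cell, picked up in round $s$ and dropped off in round $t$. Its ride contains more than $qw$ ticks, so $t\ge s+q$. Some platoon changes no track in either round and holds different, hence independent, arrangements in the two. One of its vehicles is on track $a$ throughout round $s$ and on track $b$ throughout round $t$. This vehicle serves $i$. □

**Proposition 9.** Let $0<\delta<1$.

(a) For fixed $w$ and all sufficiently large $h$, some admissible pair has $Z\ge2^{(2-\delta)h}$.

(b) There is a constant $c_\delta$ such that, for all $w\ge2$ and $h\ge c_\delta w^{1+\delta}$, some admissible pair has $Z\ge2^{(1-\delta)h}$.

**Proof.** Part (a) follows from the theorem of Gargano, Körner and Vaccaro by balancing the classes. Part (b), needed only for bounds that are uniform in $w$, uses a multidimensional form of their argument. Both are proved in the appendix. □

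### 5.5 Upper bound

**Proposition 10.** Consider a timetabled instance with $w\ge2$ tracks and no ladder of more than $\kappa$ users.

(a) For fixed $w$ and $\kappa$, at most $(w/2+o(1))\log L$ vehicles are needed as $L\to\infty$.

(b) For every $\varepsilon>0$, at most $(1+\varepsilon)w\log L+C'_\varepsilon(w^{3+\varepsilon}+\kappa w^2)$ vehicles are needed, where $C'_\varepsilon$ depends only on $\varepsilon$.

**Proof.** Suppose that $(h,Z)$ is admissible and that, for some $\rho>0$,

$$Z\ge2^{\rho h}\ge22q\qquad\text{and}\qquad h\ge w\Lambda(qw). \tag{5}$$

Set $M=\lceil2^{\rho h(q-3)}\rceil$ and $r=\lfloor\log L/\log M\rfloor+1$. Then $M^r\ge L$ and $11qM\le2^{\rho h(q-2)}\le Z^{q-2}$.

By Propositions 7 and 8, each generation needs at most $(q+1)wh$ vehicles. Adding the vehicles that follow the tracks, those of Proposition 5 and those for rides crossing a block boundary gives a total of at most

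$$(r+w)(q+1)wh+w+w^2(2\kappa+11)\ \le\ \frac{q+1}{q-3}\cdot\frac w\rho\,\log L+O\big(w^2(qh+\kappa)\big), \tag{6}$$

with an absolute implied constant.

For (a), fix $\delta$ and $q$, and put $\rho=2-\delta$. By Proposition 9(a), conditions (5) hold for some $h$ independent of $L$. Divide (6) by $\log L$ and let $L\to\infty$. Then let $q\to\infty$ and $\delta\to0$.

For (b), choose $\delta\le\varepsilon$ and $q$, depending only on $\varepsilon$, such that $(q+1)/((q-3)(1-\delta))\le1+\varepsilon$. Put $\rho=1-\delta$ and $h=\lceil Cw^{1+\delta}\rceil$. By Proposition 9(b), conditions (5) hold for all $w\ge2$ once $C$ is large enough in terms of $\varepsilon$. The bound follows from (6). □

We can now prove (2) and (3). Suppose that $G'$ has clique number at most $\omega$. The stops of an antichain belong to distinct, pairwise incompatible users. By Dilworth's theorem, the stops can thus be partitioned into $w=\omega$ tracks. Ladders are cliques, so we may take $\kappa=\omega$.

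For $\omega\ge2$, Proposition 10(b) gives (3), while Propositions 4 and 10(a) give (2). For $\omega=1$, one vehicle suffices.

## 6 Transfers

Proposition 10 also measures the cost of requiring each user to stay in one vehicle. In this section, time windows are arbitrary. We assume zero service durations, distinct origin and destination for each user, and the conditions of Section 3 on travel times and vehicles.

In a *solution with transfers*, users may change vehicles at any stop visited by both vehicles, that is, at the same place and time. Such stops need not be pick-up or drop-off stops. Users remain on board some vehicle throughout their ride.

**Proposition 11.** Fix $m\ge2$. Suppose that an instance has a solution with transfers that uses $m$ vehicles, integer times and rides of length at most $L$. Then it has a solution without transfers that keeps every pick-up and drop-off time and uses at most $(m/2+o(1))\log L$ vehicles as $L\to\infty$. The constant $m/2$ is best possible.

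**Proof.** Fixing the times of the given solution yields a timetabled instance, any solution of which respects the original windows and ride time limits. Assign each stop to one vehicle that visits it. This gives $m$ tracks.

We claim that ladders have at most $m$ users. Let $i_1\lhd\dots\lhd i_k$, and let $U$ be the set of stops $u\succeq d_{i_1}$, including transfer stops. By Section 5.2, $U$ contains every $d_{i_j}$ and no $o_{i_j}$. Each of these users therefore travels along a leg of some vehicle from a stop outside $U$ to a stop in $U$.

A vehicle that has entered $U$ never leaves it, so it has at most one such leg. Two users $i\lhd j$ cannot share a leg, since this would give $o_j\preceq d_i$. Hence $k\le m$, and Proposition 10(a) applies with $w=\kappa=m$.

For the lower bound, take the instance of Proposition 4 with $\omega=m$ and ride limit $\lfloor L/2\rfloor$, and double all times. This leaves $G'$ unchanged, so at least $(m/2-o(1))\log L$ vehicles are needed without transfers. With transfers, $m$ suffice. Vehicle $a$ visits location $a$ at even times, and all vehicles meet at one point of the segment at odd times. □

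## 7 Conclusion

For uncapacitated instances with fixed integer times, the clique bound is within a factor $L$ of the minimum fleet size, and this factor is approached by large fleets. For a fixed clique number $\omega\ge2$, the worst-case fleet size is asymptotic to $(\omega/2)\log L$. All lower bounds in (1) and (2) persist for unit loads and any capacity of at least 2, since such a capacity leaves $G'$ unchanged.

The logarithmic upper bounds have large additive terms, and for ride limits of practical size Proposition 2 is the useful one. The range in which $\omega$ and $L$ grow together is only partly settled. Proposition 4 and (3) give $F(\omega,L)=\Theta(\omega\log L)$ when $\omega\geq 2$ and $\log L\ge\omega^{2+\varepsilon}$, for any fixed $\varepsilon>0$. The best exponent of $\omega$ in the additive term of (3) lies between 2 and 3, and we have not determined it.

## Appendix

**Details of the proof of Proposition 9.**

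*Part (a).* Fix $c\le w$. Take $2^{(2/c-o(1))h}$ pairwise qualitatively independent partitions of an $h$-set, and write them as words in $\mathbb Z_c^h$. Keep those with the most frequent vector of class sizes. This loses a factor of at most $(h+1)^c$.

For any $c$ retained words $u_0,\dots,u_{c-1}$, concatenate the shifted words $u_0,u_1+1,\dots,u_{c-1}+(c-1)$. Each symbol then occurs exactly $h$ times, so the result is an arrangement. Two different choices differ in some block, in which every ordered pair of symbols occurs. This gives $2^{(2-o(1))h}$ pairwise independent arrangements.

*Part (b).* Fix $c\le w$. Following Alon and Alweiss (2020), we construct words in $\mathbb Z_c^h$ such that the difference of any two contains every non-zero residue.

A word $z$ defines the arrangement that sends vehicle $(e,a)\in\{1,\dots,h\}\times\mathbb Z_c$ to track $a+z_e$. If $z'_e-z_e=b-a$, vehicle $(e,a-z_e)$ is on track $a$ under $z$ and on track $b$ under $z'$. The arrangements are therefore pairwise independent.

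Let $k=\lceil2/\delta\rceil$ and $p=\lceil c^{1/k}\rceil$. Choose distinct points $y_1,\dots,y_{c-1}\in\{0,\dots,p-1\}^k$, and put $v_g=(y_g,\|y_g\|^2)\in\mathbb Z^{k+1}$. The linear function $\varphi_g(y,\eta)=2\langle y_g,y\rangle-\eta$ satisfies

$$\varphi_g(v_g)-\varphi_g(v_{g'})=\|y_g-y_{g'}\|^2>0\qquad(g'\ne g).$$

For a positive integer $\ell$, let $B_\ell=\{0,\dots,\ell p-1\}^k\times\{0,\dots,\ell kp^2-1\}$. Then $B_\ell+v_g\subseteq B_{\ell+1}$ for all $g$.

A *message* $u$ assigns to each point of $B_\ell$ a binary vector of length $2\ell$ with exactly $\ell$ ones. It assigns the zero vector to all other points. Its word consists of the blocks

$$z(x)=\sum_{g=1}^{c-1}g\,u(x-v_g)\bmod c,\qquad x\in B_{\ell+1}.$$

Let $u\ne u'$ be messages, and fix $g$. Among the points where they differ, choose $x_0$ maximizing $\varphi_g$, and put $x=x_0+v_g$. For $g'\ne g$ we have $\varphi_g(x-v_{g'})>\varphi_g(x_0)$, so the messages agree at $x-v_{g'}$. Consequently

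$$z'(x)-z(x)=g\,\big(u'(x_0)-u(x_0)\big).$$

The two binary vectors are distinct and have the same weight, so some coordinate of this difference equals $g$.

The words have length $h_0=2\ell|B_{\ell+1}|$, and there are $\binom{2\ell}{\ell}^{|B_\ell|}$ of them. The logarithm of their number, divided by $h_0$, is

$$\Big(\frac{\ell}{\ell+1}\Big)^{k+1}\frac1{2\ell}\log\binom{2\ell}{\ell}.$$

This is at least $1-\delta/2$ for some $\ell$ depending only on $\delta$. For that $\ell$ we have $h_0=O_\delta(p^{k+2})=O_\delta(w^{1+\delta})$.

Finally, for $h\ge2h_0/\delta$, concatenate any $\lfloor h/h_0\rfloor$ words and pad with zeros. The difference property is preserved, and the number of words obtained is at least $2^{(1-\delta/2)(h-h_0)}\ge2^{(1-\delta)h}$. □
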